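# Synchronization of Converter-Based Power Systems Under Stiff but Slow Voltage Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing almost global stability conditions for dispatchable virtual oscillator control (dVOC) bound the voltage gain by the algebraic connectivity of the network. We show that, when the angle mismatch of the operating point is small, this bound can be replaced by a bound on the speed of the voltage regulator. The mismatch measures line angles and deviations from a uniform $r/\ell$ ratio, and the network model is static.

For low-pass filtered logarithmic dVOC with any voltage gain, a sufficiently slow filter makes the operating point the only stable synchronous steady state, provided the mismatch is below the connectivity divided by a logarithmic factor. At zero mismatch, the required time constant is sharp on rings up to a factor of 16. For a regulator with an added weak logarithmic path and an arbitrarily wide limiter, we prove almost global asymptotic stability on every connected topology, even with exact voltage regulation. This last result requires a much smaller mismatch and very conservative tuning.

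**Index Terms.** Almost global stability, complex droop control, grid-forming control, loop flows, voltage regulation.

## I. Introduction

Grid-forming converters must find a common frequency and hold their voltages near prescribed values. In meshed networks these tasks conflict. When voltages are held tightly, the power-flow equations admit additional solutions whose phases wind around a loop, and such loop flows can be stable [2].

Dispatchable virtual oscillator control (dVOC) achieves almost global stability by keeping the voltage gain $\alpha$ small [3]–[5]. The extension to drooped steady states in [6] bounds $\alpha$, up to a setpoint term, by the algebraic connectivity. It also requires voltage setpoints proportional to the magnitudes of a dominant eigenvector. The grid-connected conditions of [7] restrict $\alpha$ similarly. For identical Stuart–Landau oscillators, [8] proves synchronization for gains below the connectivity and exhibits stable twisted states at large gains. Since the connectivity of a large sparse grid is often small, these guarantees allow only soft voltage regulation.

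He, Häberle, and Dörfler [1] suggest another route. They separate dVOC into a linear core, which synchronizes complex frequencies to its dominant mode, and a low-pass filtered logarithmic voltage regulator. They observe that either a small gain or a large filter time constant $\tau$ separates the two time scales, and they analyze two linear models on that basis. What a large $\tau$ does to the nonlinear system at large $\alpha$ is left open.

In this paper, we show that slow regulation removes the stable loop flows that stiff regulation creates. Let $\lambda$ be the connectivity and $\chi$ the mismatch of a given operating point of $N$ converters, both defined in Section III. Let $\kappa=\alpha/(\eta\tau)$, where $\eta$ is the droop gain.

1. For the unmodified controller of [1], all other synchronous steady states are unstable when $\chi+\sqrt\kappa$ is below an explicit multiple of $\lambda/\log N$ (Theorem 1).
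2. For the same controller and $\chi<\lambda$, almost every voltage disturbance that leaves the filter states unchanged is followed by resynchronization if $\tau$ is large enough. The required $\tau$ depends on the disturbance (Theorem 2).
3. For a two-path regulator with small enough mismatch and suitable tuning, almost every initial state converges to the operating point. The topology and the steady-state gain are arbitrary, and integral control is included (Theorem 3).

We do not prove almost global stability for the unmodified controller. Theorem 3 also tolerates less loading than [3]–[6]. Its contribution is the removal of the bound on the steady-state gain.

Integral voltage control of dVOC was proposed in [9]. Gain feedback that equalizes amplitudes is used to escape local minima in analog spin machines [10], [11], and the mechanism here is of that kind. Our proofs borrow a test-vector idea from synchronization landscapes [12], a matrix estimate in the manner of [13], exponential separation for positive systems [14], and a variant of the logarithmic inequality in [15].

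*Notation:* The vector of ones is $\mathbf 1$. Products, quotients, and functions of vectors are entrywise. We write $\operatorname{osc}y=\max_{k,l}|y_k-y_l|$.

## II. System Description and Problem Statement

*1) Power Network and Converters:* As in [1], $N\ge2$ converters are joined by a connected static network $i=Yv$. The matrix $Y$ is a complex symmetric Laplacian, with shunt loads absorbed into the setpoints. The converter voltages obey

$$\dot v_k=j\omega_0v_k+\eta e^{j\varphi}(\bar\varsigma_k^\star v_k-i_k)+\eta g_kv_k. \tag{1}$$

Here $\bar\varsigma_k^\star$ is the normalized power setpoint, $\varphi$ is the rotation angle, and $g_k\in\mathbb R$ is the output of a local regulator with voltage setpoint $v_k^\star>0$.

*2) Voltage Regulators:* The *filtered regulator* of [1] is

$$g_k=\alpha(\ln v_k^\star-u_{f,k}),\qquad \tau\dot u_{f,k}=\ln|v_k|-u_{f,k}. \tag{2}$$

With $\rho_k=|v_k|^2/v_k^{\star2}$, the *two-path regulator* is

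$$g_k=\operatorname{sat}(\xi_k)-\alpha_0\ln\tfrac{1+\rho_k}{2},\qquad \dot\xi_k=\eta\kappa\,(1-\rho_k-\xi_k/\alpha), \tag{3}$$

where $\alpha_0,\kappa>0$, $\alpha\in(0,\infty]$, and $\operatorname{sat}$ clips to $[-\bar\xi,\bar\xi]$.

For finite $\alpha$, $\xi_k$ is the usual dVOC term $\alpha(1-\rho_k)$ of [4], filtered with time constant $\tau=\alpha/(\eta\kappa)$. For $\alpha=\infty$, (3) is a proportional-integral regulator, and $|v_k|=v_k^\star$ in steady state. For both regulators, $\alpha$ is the stiffness and $\kappa$ is the speed. We put $\varepsilon=\kappa/\alpha$.

*3) Problem Statement:* A *synchronous steady state* is a solution $v^se^{j\omega_st}$ with nonzero entries and constant regulator states. We fix one as the *operating point* and let $\mathcal T$ be the set of its phase rotations. The setpoints need not be consistent with it.

The set $\mathcal T$ is *almost globally asymptotically stable* if it is Lyapunov stable and attracts every initial state, including regulator states, outside a Lebesgue null set. Convergence to $\mathcal T$ implies complex-frequency synchronization, $\dot v_k/v_k\to j\omega_s$. We seek conditions that single out $\mathcal T$ and do not bound $\alpha$.

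## III. System Reformulation

### A. Connectivity and Mismatch

For $k\ne l$, define

$$b_{kl}=-e^{j\varphi}Y_{kl}\frac{v_l^s}{v_k^s},\qquad B_{kl}=|b_{kl}|,\qquad m_k=\frac{|v_k^s|^2}{\sum_l|v_l^s|^2},$$

and

$$(Lz)_k=\sum_lB_{kl}(z_k-z_l),\qquad (Ez)_k=\sum_l(b_{kl}-B_{kl})(z_l-z_k).$$

We use the inner product $\langle a,b\rangle=\sum_km_k\bar a_kb_k$, its norm $\|\cdot\|$, and the orthogonal projector $\Pi$ onto $\mathbf 1^\perp$. Since $m_kB_{kl}$ is symmetric, $L$ is self-adjoint. Also $L\mathbf 1=E\mathbf 1=0$.

The *connectivity* $\lambda>0$ is the second smallest eigenvalue of $L$, and the *mismatch* is $\chi=\|E\|$. We further set

$$d=\max_k\sum_lB_{kl},\qquad m_*=\min_km_k,\qquad \beta=\max_{b_{kl}\ne0}|\arg b_{kl}|.$$

The angle $\arg b_{kl}$ is the phase difference across a line plus the difference between $\varphi$ and its impedance angle. Comparison with the signless Laplacian gives $\chi\le2\beta d$ and $\lambda\le2d$.

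### B. Closed-Loop Models

Let $z=ve^{-j\omega_st}/v^s$, and use $\eta t$ as the time variable from now on. Then (1) becomes, without approximation,

$$\dot z=(-L+E+\operatorname{diag}\gamma)z,\qquad \gamma=g-g^s. \tag{4}$$

The filtered regulator becomes

$$\dot\gamma=-\varepsilon\gamma-\kappa\ln|z|. \tag{5}$$

With $x=\xi-\xi^s$ and $|\xi_k^s|<\bar\xi$, the two-path regulator becomes

$$\gamma_k=s_k(x_k)-\alpha_0\ell_k(|z_k|),\qquad \dot x_k=-\varepsilon x_k-\kappa\rho_k^s(|z_k|^2-1), \tag{6}$$

where $s_k(x)=\operatorname{sat}(\xi_k^s+x)-\xi_k^s$, $\ell_k(r)=\ln(1-a_k+a_kr^2)$, and $a_k=\rho_k^s/(1+\rho_k^s)$.

### C. Operating Points With Small Mismatch

Call the data *matched* if every line has impedance angle $\varphi$ and $\operatorname{Im}(e^{j\varphi}\bar\varsigma_k^\star)$ does not depend on $k$. The topology, line strengths, voltage setpoints, and rotated reactive setpoints $\operatorname{Re}(e^{j\varphi}\bar\varsigma_k^\star)$ remain arbitrary. For such data, put

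$$g_k^\circ=(e^{j\varphi}Yv^\star)_k/v_k^\star-\operatorname{Re}(e^{j\varphi}\bar\varsigma_k^\star).$$

**Proposition 1.** *Fix matched data, and for (3) fix $\alpha_0$ and $\bar\xi>\|g^\circ\|_\infty$. For all nearby line admittances and setpoints and all large $\alpha$, there is an operating point that depends continuously on these data and on $1/\alpha$. For the matched data and $1/\alpha=0$, it has $v^s=v^\star$, $g^s=g^\circ$, and $\beta=0$.*

*Proof:* The stated point solves the steady-state equations. There, the regulator equations fix the amplitudes. The imaginary parts of (1), divided by $v_k$, determine the relative phases and the frequency through the Jacobian $(-L,-\mathbf 1)$, which is invertible by connectedness. The real parts determine $g$. The full Jacobian is thus block triangular and invertible, and the implicit function theorem applies. ∎

## IV. Stability Analysis Methods and Results

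### A. Uniqueness of the Stable Steady State

A synchronous steady state is an eigenvector of the matrix in (4). The next lemma shows that, for small mismatch, every such state outside $\mathcal T$ leaves a direction with a definite excess gain.

**Lemma 1.** *Let $(ze^{j\nu t},\gamma)$ be a synchronous steady state of (4), (5) outside $\mathcal T$, and let $S=-L+\operatorname{diag}\gamma$. Then $|\nu|\le\chi$ and $\lambda_{\max}(S)\ge\lambda-3\chi$.*

*Proof:* We have $\gamma=-\alpha\ln|z|$ and $(S+E)z=j\nu z$. If $z$ were a multiple of $\mathbf 1$, then $\gamma=j\nu\mathbf 1$, so $\gamma=0$ and the state would lie in $\mathcal T$. Hence $\hat z=z/\|z\|$ has $\sigma:=\|\Pi\hat z\|>0$.

Write $\mathbf 1=a\hat z+w$ with $w\perp\hat z$. Then $|a|^2=1-\sigma^2$ and $\|w\|=\sigma$. Put $R=\langle\hat z,S\hat z\rangle$. The eigenvalue equation and $\|E\hat z\|\le\chi\sigma$ give

$$|R|\le\chi,\qquad|\nu|\le\chi,\qquad|\langle w,S\hat z\rangle|\le\chi\sigma^2.$$

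Since $\gamma_k$ decreases with $|\hat z_k|$, Chebyshev's sum inequality yields

$$\langle\mathbf 1,S\mathbf 1\rangle=\sum_km_k\gamma_k\ge\sum_km_k\gamma_k|\hat z_k|^2=R+\langle\hat z,L\hat z\rangle\ge R+\lambda\sigma^2.$$

Expanding $\mathbf 1=a\hat z+w$ gives

$$\langle\mathbf 1,S\mathbf 1\rangle\le(1-\sigma^2)R+2\chi\sigma^2+\langle w,Sw\rangle.$$

Therefore $\langle w,Sw\rangle\ge(\lambda-3\chi)\|w\|^2$. ∎

A fast regulator can suppress this growing direction. The following condition prevents it from doing so.

**Condition 1.** Either
$$4\chi+\lceil\log_2(3N)\rceil\,(2\chi+\sqrt\kappa)<\lambda,$$
or $\chi=0$ and $\kappa\le\lambda^2/2$.

**Theorem 1.** *Consider the system (1), (2) and an operating point with $\chi<\lambda$.*

*(a) For all $\alpha,\tau>0$, the set $\mathcal T$ is locally exponentially stable.*

*(b) Under Condition 1, the linearization at every other synchronous steady state has an eigenvalue with positive real part.*

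The proof is in the Appendix. With $n=\lceil\log_2(3N)\rceil$, Condition 1 holds whenever

$$\chi<\frac{\lambda}{8+4n},\qquad\tau\ge\frac{4n^2\alpha}{\eta\lambda^2}.$$

Changing $\tau$ changes neither the droop characteristics nor the set of steady states. It changes only which of them are stable.

### B. Resynchronization After Large Disturbances

We model a short fault as an arbitrary jump of the voltages that leaves the filter states unchanged.

**Theorem 2.** *Consider the system (1), (2) and an operating point with $\chi<\lambda$. There is an open set $\Omega\subset\mathbb C^N$ of full measure with the following property. For each compact $K\subset\Omega$ there is $\kappa_K>0$ such that, if $\kappa\le\kappa_K$, every solution with $z(0)\in K$ and $\gamma(0)=0$ converges to $\mathcal T$. The set $\Omega$ depends only on $(b_{kl})$, and $\kappa_K$ depends only on $(b_{kl})$ and $K$.*

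The proof is in the Appendix. The initial phases may have any winding numbers.

### C. Almost Global Stability

Theorem 1 does not exclude nonstationary attractors, and the threshold in Theorem 2 depends on $K$. The two-path regulator closes both gaps. Define

$$h=\frac{\ln(2/m_*)}{\lambda},\qquad H=5e^{6\bar\xi h},\qquad T=Hh.$$

**Condition 2.** The operating point satisfies $|\xi_k^s|<\bar\xi$ and $\frac12\le\rho_k^s\le2$ for all $k$, and

$$\alpha_0\le\frac cT,\qquad \beta\le\frac{c\,\alpha_0m_*}{d^2H^2T},\qquad \kappa\le\frac{c\,\alpha_0}{HT}\,e^{-2\bar\xi/\alpha_0}. \tag{7}$$

**Theorem 3.** *There is an absolute constant $c>0$ such that, under Condition 2, $\mathcal T$ is almost globally asymptotically stable for the system (1), (3). This holds on every connected network and for every $\alpha\in(0,\infty]$ and $\bar\xi>0$.*

The proof is in the Appendix. No relation between $\bar\xi$ and $\lambda$ is assumed, so loop-flow steady states may exist. The weak path must bound the voltages without stabilizing these states. A logarithm can do both, because it is unbounded while its slope $r\ell_k'(r)$ stays below 2.

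**Corollary 1.** *For any matched data and any $\bar\xi>\|g^\circ\|_\infty$, there are $\alpha_0,\kappa>0$ with the following property. For all nearby line admittances and setpoints and all large $\alpha\le\infty$, the system (1), (3) has an almost globally asymptotically stable operating point. If $\alpha=\infty$, then $|v_k|\to v_k^\star$ for all $k$ from almost every initial state.*

*Proof:* Choose $\alpha_0$ and then $\kappa$ so that (7) holds strictly for the matched data at $\alpha=\infty$, where $\beta=0$. By Proposition 1, Condition 2 persists nearby. ∎

*Remark 1.* The bounds (7) are not practical tuning rules. The admissible $\alpha_0$ and $\beta$ are exponentially small in $\bar\xi h$, and the admissible $\kappa$ is doubly exponentially small.

## V. Case Studies

*1) Sharpness on Rings:* Consider a ring of $N\ge6$ converters with $-e^{j\varphi}Y_{k,k+1}=b>0$, $\bar\varsigma_k^\star=0$, and $v_k^\star=1$. With $q=2\pi/N$, the operating point $v^s=\mathbf 1$ has $\chi=0$ and $\lambda=2b(1-\cos q)$.

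There is also a loop flow $z_k=re^{jqk}$ with $g_k=\lambda$. For (2), $r=e^{-\lambda/\alpha}$. For (3) with $\alpha=\infty$ and $\bar\xi>\lambda$, $r=1$.

**Proposition 2.** *Up to rotation, this loop flow is locally exponentially stable for (2) if $\alpha>8\lambda$ and $\kappa\ge8\lambda^2$. The same holds for (3) if $\alpha=\infty$, $\bar\xi>\lambda$, and $\kappa\ge4\lambda^2$.*

The proof is in the Appendix. For stiff regulators, the threshold $\lambda^2/2$ in Condition 1 therefore cannot be raised by a factor of 16. Theorem 3 fails without some bound on $\kappa$. Moreover, both linear models of [1] are stable at this operating point for all $\alpha$ and $\tau$, so they alone do not certify global stability.

*2) Numerical Values:* Take $N=20$ and $b=5$ pu, so that $\lambda\approx0.489$. Use the gains $\alpha=5$ and $\eta=0.04$ pu of [1] on a 50 Hz base. The loop flow has $18^\circ$ across each line and voltages of $0.91$ pu.

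By Proposition 2, it is stable for $\tau\le0.2$ s, including the value $\tau=5$ ms used in [1]. By Theorem 1, for $\tau\ge3.4$ s the operating point is the only stable synchronous steady state. The price is a lightly damped common voltage mode, with damping ratio $1/(2\sqrt{\eta\alpha\tau})$.

## VI. Conclusion

At small angle mismatch, the connectivity need only limit how fast dVOC regulates voltage, and the steady-state gain can be arbitrary. For the filtered controller of [1], an explicit time constant leaves a single stable synchronous steady state. With a weak logarithmic path, a limiter, and the stricter Condition 2, almost global stability is compatible with exact voltage regulation on any connected topology. It remains open whether bounds as mild as Condition 1 give almost global stability. Line dynamics and current limits are not covered.

## Appendix

### Proof of Theorem 1(a) and Theorem 2

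In complex-angle coordinates $z=e^\vartheta$, (4) and (5) read

$$\dot\vartheta_k=\sum_lb_{kl}(e^{\vartheta_l-\vartheta_k}-1)+\gamma_k,\qquad \dot\gamma=-\varepsilon\gamma-\kappa\operatorname{Re}\vartheta.$$

The sum equals $(A\vartheta)_k+O(\|\Pi\vartheta\|^2)$, where $A=-L+E$. On $\mathbf 1^\perp$ we have $\operatorname{Re}\langle y,Ay\rangle\le-(\lambda-\chi)\|y\|^2$.

Let $W=\|\Pi\vartheta\|^2+\|\Pi\gamma\|^2/\kappa$. The cross terms in $\dot W$ cancel. Hence there is $r_0>0$, depending only on $(b_{kl})$, such that

$$\dot W\le-(\lambda-\chi)\|\Pi\vartheta\|^2-2\varepsilon\|\Pi\gamma\|^2/\kappa\qquad\text{when }W\le r_0^2.$$

So $W$ decays exponentially on this set. The means $\langle\mathbf 1,\operatorname{Re}\vartheta\rangle$ and $\langle\mathbf 1,\gamma\rangle$ obey a linear system with characteristic polynomial $s^2+\varepsilon s+\kappa$ and input $O(\|\Pi\vartheta\|)$, so they also decay exponentially. This proves Theorem 1(a) and shows that $\{W\le r_0^2\}$ is attracted to $\mathcal T$.

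The bound on $A$ and $A\mathbf 1=0$ imply that zero is a simple eigenvalue of $A$ and that the others are stable. Thus $e^{tA}z\to\pi(z)\mathbf 1$ for a nonzero linear functional $\pi$. Let $\Omega$ consist of those $z$ with $\pi(z)\ne0$ for which $e^{tA}z$ has no zero entry at any $t\ge0$.

This set is open because the convergence is locally uniform. Its complement is the union of $\ker\pi$ and the images of the sets $[0,\infty)\times\{y:y_k=0\}$ under $(t,y)\mapsto e^{-tA}y$. These sets have real dimension $2N-1$, so the complement is null.

Given $K$, choose $t_1$ so that every point of $e^{t_1A}K$ has a logarithm with $\|\Pi\vartheta\|\le r_0/2$. On $[0,t_1]$, the entries of $e^{tA}K$ are bounded away from zero and infinity. While $z(t)$ stays near $e^{tA}z(0)$, (5) gives $\gamma=O(\kappa)$ uniformly in $\varepsilon$. For small $\kappa$, Gronwall's inequality then gives $z(t)=e^{tA}z(0)+O(\kappa)$ on all of $[0,t_1]$. Hence $W(t_1)\le r_0^2/4+O(\kappa)\le r_0^2$. ∎

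### Proof of Theorem 1(b)

**Lemma 2** (cf. [13]). *An $n\times n$ matrix $J$ with Hermitian part $J_h$ and skew-Hermitian part $J_s$ has an eigenvalue with real part at least $\lambda_{\max}(J_h)-\lceil\log_2n\rceil\|J_s\|$.*

*Proof:* Put $J$ in upper triangular Schur form. The diagonal of $J_h$ then holds the real parts of the eigenvalues, and $J_h$ agrees with $J_s$ above the diagonal. Split the indices into two consecutive halves. The two off-diagonal blocks of $J_h$ together have the norm of a submatrix of $J_s$, which is at most $\|J_s\|$. Repeat inside the diagonal blocks. After $\lceil\log_2n\rceil$ levels only the diagonal remains. ∎

Linearize at the other steady state in the frame rotating with it. Let $\delta$ be the perturbation of $z$, and let $p$ be the perturbation of $\gamma$ multiplied by $|z|/\sqrt\kappa$. With $\hat n=z/|z|$,

$$\dot\delta=(S+E-j\nu)\delta+\sqrt\kappa\,\hat np,\qquad \dot p=-\varepsilon p-\sqrt\kappa\operatorname{Re}(\delta/\hat n). \tag{8}$$

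Give the $3N$-dimensional real space $\mathbb C^N\times\mathbb R^N$ the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The terms with $\sqrt\kappa$ form a skew operator of norm $\sqrt\kappa$. By Lemma 1, the symmetric part of (8) has an eigenvalue at least $\lambda-4\chi$, and the skew part has norm at most $2\chi+\sqrt\kappa$. Lemma 2 settles the first case of Condition 1.

In the second case, $E=0$ and $\nu=0$. For $s>0$, consider the real symmetric operator

$$S_s\delta=S\delta-\frac{\kappa}{s+\varepsilon}\,\hat n\operatorname{Re}(\delta/\hat n).$$

Average its quadratic form over $w$ and $jw$, where $w$ is a top eigenvector of $S$. This gives

$$\lambda_{\max}(S_s)\ge\lambda-\frac{\kappa}{2(s+\varepsilon)}.$$

Thus $\lambda_{\max}(S_s)>s$ at $s=\lambda/2$, while $\lambda_{\max}(S_s)\le\lambda_{\max}(S)<s$ for large $s$. By continuity, $S_s\delta=s\delta$ for some $s>0$ and $\delta\ne0$. Taking $p=-\sqrt\kappa\operatorname{Re}(\delta/\hat n)/(s+\varepsilon)$ shows that $s$ is an eigenvalue of (8). ∎

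### Proof of Theorem 3

Below, $C$ and the constants in $O(\cdot)$ are absolute and independent of $c$, which is taken sufficiently small. Put $\zeta=c\alpha_0m_*/(dH)$. Since $\lambda\le2d$, we have $dT\ge1$, and (7) gives

$$\beta\le\beta dHT\le\zeta\le c^2,\qquad dH\zeta\le c^2/T,\qquad 2\beta dH\le\alpha_0. \tag{9}$$

Also $|s_k|\le2\bar\xi$ and $a_k\in[\frac13,\frac23]$.

Let $Z^2=\exp(3+2\bar\xi/\alpha_0)$. At a node of largest modulus with $|z_k|\ge Z$,

$$\tfrac{\mathrm d}{\mathrm dt}\ln|z_k|\le2\beta d+2\bar\xi-\alpha_0\ln(Z^2/3)\le-\alpha_0/2.$$

So solutions exist for all $t\ge0$, and each enters the forward-invariant set $\mathcal B=\{(z,x):\|z\|_\infty\le Z\}$. On $\mathcal B$, every $\gamma_k$ lies in

$$I=[-4\bar\xi-3\alpha_0,\ 2\bar\xi+2\alpha_0].$$

The length $\Delta$ of $I$ satisfies $3e^{\Delta h}\le H$. Call a piecewise continuous diagonal matrix $D(t)$ *admissible* if its diagonal entries lie in $I$.

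**Lemma 3.** *Let $D$ be admissible, $\dot\psi=(-L+D)\psi$, and $\psi(0)=\mathbf 1$. Then $0<\psi_k\le H\psi_l$ for all $k,l$. If $\dot z=(-L+D)z+\psi f$, then $y=z/\psi$ satisfies*

$$\dot y=Q(t)y+f,\qquad (Qy)_k=\sum_lB_{kl}\frac{\psi_l}{\psi_k}(y_l-y_k).$$

*The transition matrices $P(t,s)$ of $Q$ are row-stochastic, and*

$$\operatorname{osc}(P(t,s)y)\le\min\{1,2e^{-(t-s)/T}\}\operatorname{osc}y. \tag{10}$$

*Proof:* The equation for $y$ follows by differentiation. Adding a multiple of the identity to $D$ changes no ratio $\psi_l/\psi_k$, so we may assume that its diagonal entries lie in $[0,\Delta]$. The transition matrix $\Phi$ of $-L+D$ then satisfies, entrywise,

$$e^{-(t-s)L}\le\Phi(t,s)\le e^{\Delta(t-s)}e^{-(t-s)L}.$$

This gives the ratio bound for $t\le h$. By self-adjointness,

$$|(e^{-hL})_{kl}-m_l|\le e^{-\lambda h}\sqrt{m_l/m_k}\le m_l/2.$$

Hence $m_l/2\le\Phi_{kl}(s+h,s)\le Hm_l/2$, which gives the ratio bound for $t\ge h$. It also gives

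$$P_{kl}(s+h,s)=\frac{\Phi_{kl}(s+h,s)\,\psi_l(s)}{\psi_k(s+h)}\ge\frac1H\,\frac{m_l\psi_l(s)}{\sum_im_i\psi_i(s)}.$$

All rows therefore share a common part of mass $1/H$. The oscillation contracts by $1-1/H$ in each time $h$, and (10) follows. ∎

We work on *windows* of length $5T$, over which the factor in (10) is below $1/64$. Define the open set

$$\mathcal C=\{\psi(t)y:\ D\text{ admissible},\ t\ge0,\ \operatorname{osc}y<\tfrac12\|y\|_\infty\}.$$

The next two lemmas show that solutions reaching $\mathcal C$ converge, and that almost all solutions reach it.

**Lemma 4.** *Every solution in $\mathcal B$ with $z\in\mathcal C$ at some time converges to $\mathcal T$. Moreover, $\mathcal T$ is Lyapunov stable.*

*Proof: Step 1 (phase cohesion).* After a time shift, write $z(t_0)=\psi(t_0)y(t_0)$ as in the definition of $\mathcal C$. Continue $\psi$ with $D=\operatorname{diag}\gamma(t)$. The forcing in Lemma 3 is $Ez/\psi$, whose entries are at most $2\beta dH\|y\|_\infty\le(2\zeta/T)\|y\|_\infty$. On the window starting at $t_0$, Gronwall's inequality gives

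$$\|y(t)-P(t,t_0)y(t_0)\|_\infty\le11\zeta\|y(t_0)\|_\infty.$$

Let $\sigma=\operatorname{osc}y/\|y\|_\infty$. Since $\sigma(t_0)\le\frac12$, every entry of $P(t,t_0)y(t_0)$ has modulus at least $\frac12\|y(t_0)\|_\infty$. Hence $|y_k(t)|\ge\frac13\|y(t_0)\|_\infty$.

It follows that $\sigma\le3\sigma(t_0)+66\zeta$ throughout the window, and $\sigma\le\sigma(t_0)/20+66\zeta$ at its end. By iteration, eventually $\sigma\le100\zeta$ at the start of every window. Rename such a starting time as $0$. Then $\sigma\le C\zeta$ for all $t\ge0$, so $z_k=e^{u_k+j\theta_k}$ with continuous $\theta$ and

$$\Theta:=\operatorname{osc}\theta\le C\zeta,\qquad R_{kl}:=e^{u_l-u_k}=(1+O(\zeta))\frac{\psi_l}{\psi_k}\le2H.$$

*Step 2 (phase estimate).* Let $U_k=\min\{1,|u_k|\}$ and $U=\max_kU_k$. Then $|R_{kl}-1|\le4HU$. With $\beta_{kl}=\arg b_{kl}$, (4) reads

$$\dot u_k+j\dot\theta_k=\gamma_k+\sum_lB_{kl}e^{j\beta_{kl}}\big[R_{kl}(e^{j(\theta_l-\theta_k)}-1)+R_{kl}-1\big].$$

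Separating real and imaginary parts gives

$$\dot u_k=\sum_lB_{kl}(R_{kl}-1)+\gamma_k+f_k,\qquad \dot\theta=Q\theta+f',$$

where, by (9),

$$\|f\|_\infty\le CdH(\beta^2U+\zeta\Theta)\le Cc\,\alpha_0m_*(\zeta U+\Theta), \tag{11}$$

$$\|f'\|_\infty\le CdH(\zeta\Theta+\beta U)\le\frac CT(c^2\Theta+\zeta U).$$

Variation of constants, (10), and Gronwall's inequality yield

$$\Theta(t)\le2e^{-t/(2T)}\Theta(0)+\frac{C\zeta}T\int_0^te^{-(t-s)/(2T)}U(s)\,\mathrm ds. \tag{12}$$

By Young's convolution inequality,

$$\int_0^t\Theta^2\le CT\Theta(0)^2+C\zeta^2\int_0^tU^2. \tag{13}$$

*Step 3 (voltage estimate).* The function

$$V=\sum_km_k\Big[\frac1{\kappa\rho_k^s}\int_0^{x_k}s_k(x)\,\mathrm dx+\frac{e^{2u_k}-1}2-u_k\Big]$$

is positive definite and radially unbounded in $(u,x)$. In $\dot V$, the terms $s_k(x_k)(e^{2u_k}-1)$ cancel, and the terms with $\varepsilon$ are nonpositive. With $r_k=e^{u_k}$, the network contributes

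$$\sum_{k,l}m_kB_{kl}(r_k-1/r_k)(r_l-r_k)\le0,$$

because $m_kB_{kl}$ is symmetric and $r-1/r$ is increasing. Therefore

$$\dot V\le\sum_km_k(e^{2u_k}-1)\big(f_k-\alpha_0\ell_k(e^{u_k})\big).$$

The value $\ell_k(e^{u_k})$ has the sign of $u_k$ and modulus at least $U_k/4$. Also $|e^{2u_k}-1|\ge0.8U_k$, and $|f_k|\le\alpha_0/8$ by (11). There are two cases.

- If $|f_k|\le\alpha_0U_k/8$, the $k$th product is at most $-\alpha_0U_k^2/10$.
- Otherwise $|u_k|<8|f_k|/\alpha_0\le1$. Then the product and $\alpha_0U_k^2$ are both at most $Cf_k^2/\alpha_0$.

Consequently,

$$\dot V\le-\frac{\alpha_0m_*}{10}U^2+\frac C{\alpha_0}\|f\|_\infty^2.$$

Integrating and using (11), (13), and $\alpha_0T\le c$, we obtain

$$V(t)+\frac{\alpha_0m_*}{20}\int_0^tU^2\le V(0)+C\Theta(0)^2. \tag{14}$$

So $u$, $x$, and their derivatives are bounded. Barbalat's lemma gives $u\to0$, and (12) gives $\Theta\to0$. Then $\dot u_k-s_k(x_k)\to0$. Since $s_k(x_k(t))$ is uniformly continuous and $u_k\to0$, we get $s_k(x_k)\to0$, and hence $x\to0$.

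Initial states near $\mathcal T$ satisfy $\sigma(0)\le100\zeta$ with $\psi(0)=\mathbf 1$. For them, (12) and (14) hold from the initial time, which proves Lyapunov stability. ∎

**Lemma 5.** *Let $(z,x)$ and $(\tilde z,\tilde x)$ be solutions in $\mathcal B$ such that $x(0)=\tilde x(0)$ and $z(0)-\tilde z(0)$ is a nonzero multiple of $\mathbf 1$. Then $z$ or $\tilde z$ enters $\mathcal C$.*

*Proof:* Suppose neither does. Use the admissible matrix with entries

$$D_k=s_k(x_k)-\alpha_0\ell_k(\max\{|z_k|,|\tilde z_k|\}).$$

Put $y=z/\psi$, $\tilde y=\tilde z/\psi$, $\delta=y-\tilde y$, and

$$M=\max\{\|y\|_\infty,\|\tilde y\|_\infty\},\qquad X=\|x-\tilde x\|_\infty.$$

Then $\|\delta\|_\infty\le2M$. Also $M>0$, since a nonzero solution of (4) never becomes the zero vector.

For $0\le r\le r'$, the slope bound on $\ell_k$ gives $r(\ell_k(r')-\ell_k(r))\le2(r'-r)$. Together with (9), this bounds the forcings $f$ and $\tilde f$ of $y$ and $\tilde y$ in Lemma 3:

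$$\|f\|_\infty,\|\tilde f\|_\infty\le5\alpha_0M+XM,\qquad \|f-\tilde f\|_\infty\le3\alpha_0\|\delta\|_\infty+XM. \tag{15}$$

Next, $\big||z_k|^2-|\tilde z_k|^2\big|\le2Z\psi_k\|\delta\|_\infty$ and $\psi_kM\le HZ$. By (6), for $t\ge t'$,

$$X(t)\le X(t')+4\kappa HZ^2\int_{t'}^t\frac{\|\delta\|_\infty}{M}. \tag{16}$$

Let $t_i=5Ti$ and $n_i=\|\delta(t_i)\|_\infty$. We show by induction that

$$n_i>0,\qquad\operatorname{osc}\delta(t_i)\le n_i/2,\qquad X(t_i)M(t_i)\le\alpha_0n_i. \tag{17}$$

This holds for $i=0$. Assume it for $i$, and consider the longest initial part of $[t_i,t_{i+1}]$ on which $XM\le3\alpha_0n_i$. There, (15) and $\alpha_0T\le c$ give

$$\|\delta(t)-P(t,t_i)\delta(t_i)\|_\infty\le Cc\,n_i.$$

Using the oscillation bound in (17), we get $n_i/3\le\|\delta\|_\infty\le2n_i$. Hence $XM\le18\alpha_0M$, so $f$ and $\tilde f$ are bounded by $23\alpha_0M$. Thus $M(t)\le2M(s)$ for $s\le t$ in this interval.

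Multiplying (16) by $M(t)$ and using the bound on $\kappa$ in (7),

$$X(t)M(t)\le X(t_i)M(t)+80\kappa HZ^2Tn_i\le X(t_i)M(t)+\alpha_0n_i/10. \tag{18}$$

The right side is at most $2.1\alpha_0n_i$, so the interval is the whole window.

At $t_{i+1}$, (10) and (15) give

$$\operatorname{osc}y,\ \operatorname{osc}\tilde y\le(\tfrac1{32}+Cc)M(t_i)\le\tfrac1{24}M(t_i).$$

Neither $z$ nor $\tilde z$ lies in $\mathcal C$, so $M(t_{i+1})\le M(t_i)/12$. Furthermore,

$$n_{i+1}\ge n_i/3,\qquad \operatorname{osc}\delta(t_{i+1})\le(\tfrac1{128}+Cc)n_i\le n_{i+1}/2.$$

By (18),

$$X(t_{i+1})M(t_{i+1})\le(\tfrac1{12}+\tfrac1{10})\alpha_0n_i\le\alpha_0n_{i+1}.$$

This proves (17) for $i+1$. It also shows that $n_i/M(t_i)$ grows at least fourfold in each window, which contradicts $n_i\le2M(t_i)$. ∎

To finish the proof of Theorem 3, let $\mathcal N$ be the set of states in $\mathcal B$ whose voltages never enter $\mathcal C$. This set is closed. By Lemma 5, it meets each set $\{(z+a\mathbf 1,x):a\in\mathbb C\}$ in at most one point, so it is null by Fubini's theorem.

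By Lemma 4, a solution that does not converge to $\mathcal T$ lies in $\mathcal N$ at some integer time. The vector field is locally Lipschitz, so the inverse of each time-$n$ map is locally Lipschitz on its open domain and preserves null sets. The nonconvergent initial states therefore lie in a countable union of null sets. ∎

### Proof of Proposition 2

Write $z_k=re^{jqk+u_k+j\theta_k}$. The linearized regulator has transfer function $-k_p-k_i/(s+\varepsilon)$ from $u_k$ to $g_k$. For (2), $k_p=0$ and $k_i=\kappa$. For (3), $k_p=\alpha_0$, $k_i=2\kappa$, and $\varepsilon=0$. In both cases, $k_i\ge8\lambda^2$ and $k_p+\varepsilon>0$.

For the Fourier mode with wave number $p$, put $\mu=2b\cos q\,(1-\cos p)$ and $\Gamma=2b\sin q\sin p$. Its characteristic polynomial is

$$(s+\varepsilon)\big[(s+\mu)(s+\mu+k_p)-\Gamma^2\big]+k_i(s+\mu).$$

For $p=0$, there is the rotational root $s=0$, and the other two roots are stable.

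For $p\ne0$, let $a=1-\cos p>0$. Since $b\sin^2q\le\lambda$ and $\cos q\ge\frac12$,

$$\Gamma^2-\mu^2=4b^2(2a\sin^2q-a^2)\le\min\{4\lambda^2,\ 8\lambda\mu\}.$$

Put $c_0=\mu(\mu+k_p)-\Gamma^2$ and $c_1=2\mu+k_p>0$. The Routh–Hurwitz conditions are

$$\varepsilon c_0+k_i\mu>0,\qquad c_1c_0+\varepsilon c_1(c_1+\varepsilon)+k_i(\mu+k_p+\varepsilon)>0.$$

The first is immediate for (3). For (2), it follows from $c_0\ge-8\lambda\mu$ and $k_i/\varepsilon=\alpha>8\lambda$. The second follows from $c_0\ge-4\lambda^2$, $k_i\ge8\lambda^2$, and $k_p+\varepsilon>0$. ∎
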